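\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{lm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\ts}{ts}
\DeclareMathOperator{\run}{run}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZM}{\mathbb Z_M}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Similarity Distances Between Rankings Are Hard to Approximate on the Square Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The similarity distance between two rankings is the least cost of converting one into the other by transpositions, where a transposition costs the dissimilarity of the two candidates. We study the simplest model with two attributes: the candidates are the points of the $N\times N$ grid, and dissimilarity is Manhattan distance. We prove that the similarity distance is then NP-hard to approximate within some constant factor greater than one. The same holds when only neighbors may be transposed, that is, for token swapping on the square grid. We also show that both distances are within $O(N^{14/5})$ of the value of one linear program, and that a sorting of this quality can be found in polynomial time. The approximation ratio therefore tends to one whenever the average displacement grows faster than $N^{4/5}$. The hardness proof stores a truth assignment in the order in which tokens travelling in opposite directions pass through a region.

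\medskip\noindent\textbf{Keywords:} Permutations, rankings, similarity distance, token swapping, hardness of approximation
\end{abstract}

\section{Introduction}

Anyone who compares or merges rankings needs a measure of their disagreement. Such a measure should register that exchanging two nearly identical candidates matters less than exchanging two unrelated ones. Farnoud, Su, Puleo and Milenkovic~\cite{FSPM} place the candidates on the vertices of a graph and charge each transposition the distance between its two vertices. They call the cost of a cheapest conversion of one ranking into another the \emph{similarity distance}. Its usefulness depends on the graphs for which it can be computed, or at least approximated well.

On a path the distance is half the total displacement of the elements~\cite{FM,PT}. On every graph the displacement gives a factor $2$ approximation. For trees with three leaves, the paper~\cite{FSPM} gives an exact algorithm for single cycles and a $4/3$-approximation for all permutations. The variant in which only the ends of an edge may be transposed is known as \emph{token swapping}. On general graphs it has a $4$-approximation and is APX-hard~\cite{Miltzow}, in fact NP-hard to approximate within any factor below $14/13$~\cite{HW}. Solving it exactly is NP-hard on trees~\cite{Aich}.

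Candidates are often described by more than one attribute. Politicians, for example, may be scored on an economic scale and a social scale. If the two differences in score are added, the graph is the square grid. The grid also arises in the routing of qubits on a chip~\cite{BLT}. One might expect this case to have a polynomial-time approximation scheme. Many planar and geometric problems do, because an instance can be cut into small pieces at little loss~\cite{Baker,Arora}. For the same reason, a reduction that merely lays out local gadgets in the plane yields no constant gap. (Disjoint paths are hard to approximate on grids~\cite{CKN}, but there the paths are forbidden to cross, whereas tokens cross freely.)

This paper has two main results. First, we show that no approximation scheme exists unless $\mathrm P=\mathrm{NP}$. There is an $\eps_0>0$ such that both the similarity distance and the token swapping distance on the full $N\times N$ grid with unit edges are NP-hard to approximate within any factor below $1+\eps_0$ (Theorem~\ref{thm:hard}). We do not estimate $\eps_0$, and we know of no earlier inapproximability result for either problem on grids. Second, we determine both distances up to an additive error $O(N^{14/5})$, on a scale on which they range up to order $N^3$ (Theorem~\ref{thm:lp}). The answer is a linear program that charges for unbalanced traffic, in the spirit of the balance condition of~\cite{FSPM}. It also gives the asymptotic diameter of both metrics, and a rank aggregation algorithm with the same additive error per voter.

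The idea behind the first result is that a token moving up and a token moving down can pass each other only once. Along a tall corridor, the order in which a given set of such tokens goes by is therefore constant over long stretches. This order is a long binary word that every part of the stretch can consult, and it cannot be changed locally at small cost. We make it spell a truth assignment.

Several tools are borrowed. We locate positions in the word with the self-matching strings of Haeupler and Shahrasbi~\cite{HS}. We prepare the formula by standard methods from probabilistically checkable proofs: routing on a fixed network~\cite{PS,DM}, composition~\cite{BGHSV,Dinur}, and Reed--Muller decoding. The algorithm follows the pattern of fluid relaxations in scheduling~\cite{BG}. Zhong~\cite{Zhong} obtained an additive approximation for the sliding puzzle, where the leading term is the displacement itself.

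Section~\ref{sec:pre} fixes the notation and states the results we quote. Section~\ref{sec:hard} proves the hardness theorem, and Section~\ref{sec:lp} gives the algorithm. Section~\ref{sec:con} lists open questions.

\section{Mathematical Preliminaries}\label{sec:pre}

The ground set is $\{0,\dots,N-1\}^2$. It has $n=N^2$ vertices, and $\varphi(a,b)=\|a-b\|_1$. Given a permutation $\pi$ of the vertices, we place on each vertex $v$ a \emph{token} with destination $\pi(v)$. The \emph{swap} $(a\,b)$ exchanges the tokens at $a$ and $b$. Its cost, or length, is $\varphi(a,b)$. A \emph{sorting} is a sequence of swaps that brings every token to its destination.

We write $\delta(\pi)$ for the least cost of a sorting, and $\ts(\pi)$ for the least cost of a sorting by swaps of length one. The similarity distance between rankings $\pi$ and $\sigma$ is $d(\pi,\sigma)=\delta(\sigma^{-1}\pi)$. The \emph{displacement} is $D(\pi)=\sum_v\varphi(v,\pi(v))$.

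The cost of a sorting is half the total distance travelled by the tokens. A swap of length $t$ is a product of $2t-1$ swaps of length one, and a cycle is a product of swaps of consecutive elements. Hence
\begin{equation}\label{eq:basic}
\tfrac12D(\pi)\le\delta(\pi)\le\ts(\pi)\le2D(\pi),
\end{equation}
and the last bound is constructive.

We use five known facts. All the algorithms in them are deterministic.
\begin{enumerate}[(F1)]
\item For 3CNF formulas in which each variable occurs at most five times, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses~\cite{ALMSS,Feige}.
\item Every permutation of the $2^\ell$ nodes of the shuffle-exchange graph can be routed in $O(\ell^2)$ steps, with one packet at each node after each step. The routing can be found in time polynomial in $2^\ell$~\cite{Stone}.
\item In time polynomial in $M$ and $1/\mu$ one can find $s_1,\dots,s_h\in\ZM$, with $h=O(\mu^{-2}\log M)$, such that $|\E_i\,\chi(s_i)|\le\mu$ for every nontrivial character $\chi$ of $\ZM$~\cite{AR,WX}.
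\item A Boolean circuit can be turned in polynomial time into a 3CNF formula, on its input bits and some auxiliary bits, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative Hamming distance $\theta$ from the accepted inputs, then every extension violates an $\Omega(\theta)$ fraction of the clauses~\cite{Dinur}. Here $\theta=1$ if no input is accepted.
\item For every $\gamma>0$ there is a finite alphabet over which one can construct, in time polynomial in $K$, a string $\xi_1\cdots\xi_K$ with the following property. If $p_1<\dots<p_t$ and $p'_1<\dots<p'_t$ satisfy $p_i\ne p'_i$ and $\xi_{p_i}=\xi_{p'_i}$ for all $i$, then $t\le\gamma K$~\cite[Section~6]{HS}.
\end{enumerate}

\section{Similarity Distances on Grids: Hardness of Approximation}\label{sec:hard}

We first put satisfiability into a form that can be checked by reading an assignment in order. We then build a permutation from the formula, and treat satisfiable and unsatisfiable formulas in turn.

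\subsection{Sweep formulas}

A \emph{sweep formula} has $qk$ Boolean variables, arranged in $q$ \emph{tables} of $k$ positions each. Every clause is a disjunction of $q$ literals, one from each table. The clauses are divided into $\tau$ sequences, called \emph{sweeps}. Along a sweep, the position read in each table strictly increases.

\begin{lm}\label{lm:sweep}
There are constants $q\ge2$ and $\alpha>0$ for which it is NP-hard to distinguish satisfiable sweep formulas from those in which every assignment violates at least $\alpha k\tau$ clauses. One may assume that $k$ exceeds any given constant.
\end{lm}

\begin{proof}
We start from a formula as in (F1), made large by taking disjoint copies. Each of the three steps below plainly preserves satisfiability, so we follow the unsatisfiable case.

\emph{Step 1: a cyclic layout.} Let $M=2^\ell-1$ be the least number of this form that is at least the number of clauses. Put the clauses at distinct points of $\ZM$. Modulo $M$, every shuffle-exchange edge has the form $\{x,x+1\}$ or $\{x,2x\}$. The pairs of clauses that share a variable split into $O(1)$ matchings. By (F2) we can join each pair by one walk per shared variable, so that every point lies on $O(\ell^2)$ walks.

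Let the unknown $f(x)$ consist of an assignment to the clause at $x$, if any, and one bit for each walk through $x$. The constraint $C_x(f(x),f(x+1),f(2x))$ makes three demands: the clause at $x$ is satisfied; each walk ending at $x$ carries the value of its variable; and $x$ agrees with $x+1$ and with $2x$ on all walks they share. A failed constraint affects $O(\ell^2)$ clauses, and the unaffected clauses have consistent satisfying assignments. So every $f$ violates $\Omega(M/\ell^2)$ constraints.

\emph{Step 2: restoring a constant gap.} Take $s_1,\dots,s_h$ from (F3) with $\mu=\ell^{-2}$. Fix an explicit binary linear code of constant rate and constant relative distance. For each $x$ introduce two blocks of variables, $H(x)$ and $H'(x)$. They are meant to encode the lists $(f(x+s_i))_{i\le h}$ and $(f(x+2s_i))_{i\le h}$. A subscript on a block denotes an entry of the encoded list. For each $y\in\ZM$ consider two checks.
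\begin{enumerate}[(a)]
\item The $2h$ blocks $H(y+2s_j)$ and $H'(y+s_i)$ are codewords, and $H(y+2s_j)_i=H'(y+s_i)_j$ for all $i,j$.
\item The blocks $H(y)$, $H(y+1)$ and $H'(2y)$ are codewords, and the constraint $C_{y+s_i}(H(y)_i,H(y+1)_i,H'(2y)_i)$ holds for all $i$.
\end{enumerate}
Apply (F4) to each check, with a separate block of auxiliary variables. Repeat literals, and repeat clauses as evenly as possible, so that every check has the same number $m$ of three-literal clauses. Let $\Psi$ be the resulting formula. Its variables form four arrays of $M$ blocks, and each block has $\ell^{O(1)}$ bits.

Suppose an assignment violates a fraction $\eta$ of $\Psi$, where $\eta$ is at most a small constant. Decode each $H$ and $H'$ block to a nearest codeword. The decoded blocks fail (b) for an $O(\eta)$ fraction of the points $y$. For each $y$, choose an accepted input of (a) nearest to the actual input. Call one of its $2h$ blocks \emph{replaced} if it differs from the decoded block. On average over $y$, an $O(\eta)$ fraction of the blocks are replaced.

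For a point $x$, consider the decoded values
\[
a_i(x)=H(x-s_i)_i,\qquad b_j(x)=H'(x-2s_j)_j .
\]
If $a_i(x)\ne b_j(x)$, then one of these two blocks is replaced in the check at $y=x-s_i-2s_j$. Let $g(u)$ be the fraction of indices $j$ for which the $j$th $H$ block of the check at $u-2s_j$ is replaced. Define $g'$ in the same way for $H'$. Both functions have mean $O(\eta)$, and
\begin{equation}\label{eq:agree}
\Pr_{i,j}[a_i(x)\ne b_j(x)]\le\E_i\,g(x-s_i)+\E_j\,g'(x-2s_j).
\end{equation}
By Parseval's identity, averaging a $[0,1]$-valued function over the shifts $s_i$ leaves variance at most $\mu^2$. The same holds for the shifts $2s_j$, since $M$ is odd. By Chebyshev's inequality, all but $O(\mu^2M)$ points $x$ are \emph{good}: the probability in \eqref{eq:agree} is below $1/10$, and (b) fails at $x-s_i$ for fewer than $h/10$ indices $i$.

Let $f(x)$ be the most frequent value of $a_i(x)$. If $x$ is good, then $f(x)$ equals more than $9/10$ of the $a_i(x)$ and more than $4/5$ of the $b_j(x)$. Suppose that $x$, $x+1$ and $2x$ are all good. Then for some $i$, check (b) holds at $x-s_i$, and
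\[
a_i(x)=f(x),\qquad a_i(x+1)=f(x+1),\qquad b_i(2x)=f(2x).
\]
So $f$ satisfies $C_x$. Thus $f$ violates only $O(M/\ell^4)$ constraints, contrary to Step~1. Every assignment therefore violates a constant fraction of $\Psi$.

\emph{Step 3: reading in order.} Choose a constant $t$ such that each block has at most $\binom\ell t$ bits. Index the bits $w_u$ of a block by $t$-subsets $u$ of an $\ell$-set, padding with unused bits. Identify subsets of the $\ell$-set with integers in $[0,2^\ell)$ by binary expansion. Encode the block by the values $T(a)=\bigoplus_{u\subseteq a}w_u$. Then
\begin{equation}\label{eq:RM}
w_u=\bigoplus_{v\subseteq u}T(a+v)\qquad\text{whenever }a\cap u=\emptyset,
\end{equation}
because every other bit is counted an even number of times. A table is meant to list the $4M$ encoded blocks, array by array and in order of index. Thus $k=4M2^\ell$. We take $q=3\cdot2^t$ tables, all meant to be equal.

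Fix a type of check and a clause number, and let $y$ vary. The values of $y$ split into $O(1)$ classes, on each of which the blocks containing the three literals strictly advance with $y$. For (a), this is because the circuit does not depend on $y$, so each literal lies in a fixed array at index $y$ plus a constant modulo $M$. For (b), it is because each literal lies in one of four blocks, with indices $y$, $y+1$, $2y$ and $y$.

For each class and each pair of integers $o_2,o_3\in(-2^\ell,2^\ell)$, form a sequence of predicates as follows. Run through the pairs $(y,a)$ in lexicographic order, and put $(a_1,a_2,a_3)=(a,a+o_2,a+o_3)$. Let $u_1,u_2,u_3$ index the three variables of the clause. Keep the pair if every $a_i$ lies in $[0,2^\ell)$ and is disjoint from $u_i$. Its predicate says that the clause holds when its $i$th variable is decoded by \eqref{eq:RM} at $a_i$. The $q$ entries needed are read from the $q$ different tables, in a fixed manner. Positions then increase along the sequence. We obtain $\tau_0=O(m4^\ell)$ sequences. Add $\tau_0$ copies of the sequence which says, position by position, that all tables agree.

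Suppose first that the tables are equal. Decode each variable of $\Psi$ by \eqref{eq:RM} at a uniformly random admissible $a$. If a clause then fails with probability $P$, each of its literals is false with probability at least $P$. So at least a fraction $P^3$ of its $8^{\ell-t}$ predicates fail. By Step~2 and convexity, $\Omega(Mm8^\ell)$ predicates fail, which is at least $\alpha_0k\tau_0$ for a constant $\alpha_0>0$.

If the tables disagree in $\Delta$ positions, comparison with the first table shows that at least $\max(\alpha_0k-q\Delta,\Delta)\,\tau_0=\Omega(k\tau_0)$ predicates fail. Finally, write each predicate with one clause per forbidden pattern, and split each sequence into $2^q$ sweeps according to the pattern.
\end{proof}

\subsection{Lanes and the clause gadget}

A \emph{lane} is a sequence $v_0,\dots,v_m$ of distinct vertices. Its \emph{steps} are the swaps $(v_0\,v_1),\dots,(v_{m-1}\,v_m)$. Performed in this order, they carry the token at $v_0$, called the \emph{runner}, to $v_m$, and they move each other token of the lane back by one place. Apart from the connectors introduced below, lanes are straight and steps have length one.

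Two lanes share a vertex only at a \emph{crossing}, where one is horizontal and the other vertical. At each crossing one of the two lanes is given \emph{priority}. A \emph{schedule} is an ordering of all steps that respects the order within each lane and, at each crossing, puts the steps of the lane with priority first.

All schedules induce the same order at each vertex, so they all move the tokens along the same routes. Runners go to the ends of their lanes. The other tokens on lanes are called \emph{short}. A short token moves back one step. If that step is on the lane with priority and ends at a crossing, the token then moves back one step along the other lane. In this way the destinations record the priorities.

The \emph{clause gadget} is attached to $2q$ vertical lanes $A_1,B_1,\dots,A_q,B_q$. In local coordinates the $A_j$ lie in columns $\le-3$ and the $B_j$ in columns $\ge4$. The gadget consists of the following lanes.
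\begin{itemize}
\item $L$ goes up column $0$, from row $9$ to row $9q+14$.
\item $R$ goes up column $1$, from row $7$ to row $9q+12$.
\item $P_j$ goes right along row $9j$, from just left of $A_j$ to column $2$.
\item $Q_j$ goes right along row $9j+12$, from column $-1$ to just right of $B_j$.
\end{itemize}
Writing the lane with priority first, we prescribe
\begin{equation}\label{eq:prio}
A_j\prec P_j,\qquad L\prec P_j\prec R,\qquad L\prec Q_j\prec R,\qquad Q_j\prec B_j .
\end{equation}
Finally, \emph{the destinations of the runners of $L$ and $R$ are interchanged}. One extra swap takes care of this if the two runners are ever side by side. As we shall see, that is possible exactly when some $A_j$ is run before its partner $B_j$.

\subsection{The permutation}

Take a sweep formula from Lemma~\ref{lm:sweep}, and put $K=qk$. Number the variables $1,\dots,K$ table by table. Odd tables are numbered by increasing position and even tables by decreasing position.

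Take the string $\xi$ of (F5) with $\gamma=(\alpha/(4q^3))^2$. Write its symbols as distinct words of a common length, made of the pairs $\mathsf{ud}$ and $\mathsf{du}$. The letters stand for up and down. Variable $p$ has two \emph{codewords},
\[
\mathsf{uuud}\;\xi_p\;\mathsf{ud}\;\mathsf d\quad\text{(true)},\qquad\qquad
\mathsf{uuud}\;\xi_p\;\mathsf{du}\;\mathsf d\quad\text{(false)},
\]
of constant length $c$. A codeword contains $\mathsf{uuu}$ only at its start, and it ends in $\mathsf d$. So distinct occurrences of codewords in a word never overlap.

Variable $p$ owns $c$ vertical lanes, called \emph{tracks}, one for each letter and directed accordingly. The two tracks whose order gives the truth value are its \emph{bit tracks}. Give the tracks \emph{nominal times} in the interval $(p,p+1)$. These increase along the codeword, except that the two bit tracks share one time.

A \emph{window} is a square whose side is a large even constant. A \emph{strip} is a row of $3K$ windows: a left margin of $K$ windows, then $K$ \emph{sites}, then a right margin of $K$ windows. A \emph{band} is a stack of $K^2$ identical strips. A \emph{period} is a stack of $\tau$ bands, one for each sweep. The whole construction is a stack of $K^3$ identical periods.

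In the band of a sweep, distribute the variables among the sites subject to three rules. A site gets at most one variable from each table. Positions in each table increase from left to right. The $q$ variables of each clause of the sweep share a site. The definition of a sweep makes this possible.

The tracks of a variable run straight through the band in the column of its site, and extend one row beyond the band at each end. Consecutive bands are separated by these two extra rows. The pieces of a track in consecutive bands are joined by a single step of length $O(K)$, called a \emph{connector}. Each track is thus one lane through the whole construction.

Each strip contains four further kinds of lanes.
\begin{enumerate}
\item \emph{Probes.} For each table $j$, a horizontal lane crosses the strip and extends one column beyond each end. It goes right if $j$ is odd and left if $j$ is even, so it meets the variables of its table in numerical order. In the site of such a variable $p$, it has a waiting vertex that lies on no other lane. We place the tracks so that the probe crosses the first track of $p$ before this vertex and the last track of $p$ after it. At this vertex the nominal time of the probe changes from $p$ to $p+1$.
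\item \emph{Relays.} Let $j<q$, and consider the margin in which probe $j$ ends and probe $j+1$ begins. Each window of this margin has a vertical lane that crosses probe $j$, then probe $j+1$, and nothing else. The priorities are probe $j\prec$ relay $\prec$ probe $j+1$.
\item \emph{Comparators.} Take two tracks of a variable whose nominal times are distinct and consecutive. A horizontal lane within the site runs from just before the earlier track to just past the later one. Its nominal time lies strictly between theirs.
\item \emph{Gadgets.} The site of a clause contains a clause gadget, in rows not used by probes or comparators. The lanes $A_j$ and $B_j$ are the bit tracks of the $j$th variable of the clause. They are named so that $A_j$ comes first in the codeword that makes the $j$th literal true. The lanes $P_j$ and $Q_j$ get the nominal time of these two tracks.
\end{enumerate}
At every crossing not yet dealt with, the two lanes have different nominal times, and the earlier one has priority.

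Within a window, we keep parallel lanes on lines at least three apart, with the sole exception of $L$ and $R$. We also keep crossings away from the boundary of the window. The only adjacent crossings are then pairs $(0,y),(1,y)$ in a gadget. By \eqref{eq:prio}, three of the routes there are
\begin{equation}\label{eq:double}
\begin{gathered}
(0,y+1)\to(0,y)\to(-1,y),\qquad (1,y)\to(0,y),\\
(2,y)\to(1,y)\to(1,y-1).
\end{gathered}
\end{equation}
It follows that every short token makes either one step or two perpendicular steps. In the second case, the fourth corner of its unit square lies on no lane. Different short tokens have different such squares, and none of these squares lies between $L$ and $R$.

Let $\pi$ be the permutation with the destinations just described, on a square grid that contains the construction. Tokens on no lane are fixed. The permutation can be computed in polynomial time. Put
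\[
Z=\text{number of windows},\qquad U=\text{number of gadgets and non-connector steps}.
\]
Then $Z\le U=O(Z)$. A band has $3K^3$ windows, so the connectors have total length $O(Z/K)$. For the rest of this section, implied constants depend only on $q$ and $c$.

\subsection{Case 1: Satisfiable formulas}

\begin{lm}\label{lm:yes}
The lanes have a schedule. If the formula is satisfiable, then $\ts(\pi)\le U+O(Z/K)$.
\end{lm}

\begin{proof}
Fix any assignment. Run the lanes, and the pieces of the probes, in order of nominal time. At time $jk+1$, first finish the probes of table $j$, then run their relays, and then start the probes of table $j+1$. Run the two bit tracks of each variable in the order given by its value.

It remains to fit in the gadgets. Just before the nominal time of $A_j$ and $B_j$, the runners of $L$ and $R$ will be in rows $9j+6$ and $9j-1$. For $j=1$ we move them there at the start. To \emph{advance} one of them is to move it to its row for $j+1$, or to the end of its lane if $j=q$.
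\begin{itemize}
\item If the $j$th literal is false: advance $L$; run $Q_j$, $B_j$, $A_j$, $P_j$; advance $R$.
\item If it is true: run $A_j$, $P_j$; move the runner of $R$ to row $9j+6$; advance $L$; run $Q_j$, $B_j$; advance $R$.
\end{itemize}
Both orders respect \eqref{eq:prio}. Different gadgets on the same variable share only the two bit tracks, and they agree on the order of these. So we have a schedule.

At a true literal, the two runners are side by side in row $9j+6$. If the assignment is satisfying, swap them at the first true literal of each gadget. This sorts $\pi$. Now replace each connector by swaps of length one.
\end{proof}

\subsection{Case 2: Formulas far from satisfiable}

Fix a sorting of cost at most $U+\eps Z$, with swaps of any length. Here $\eps$ is a small constant and $K\ge\max(1/\eps,5c^2)$. We shall extract an assignment that violates few clauses.

Call the runners of tracks \emph{couriers} and the runners of probes \emph{scouts}. Each has a forward direction. A token is \emph{local} if it is not a courier, a scout, or the short token of a connector. A courier is \emph{errant} for a period if it ever passes backwards from one side of an adjacent period to the other side. A swap \emph{touches} a window if one of its two vertices lies there.

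A window is \emph{clean} if the following conditions hold.
\begin{enumerate}[(i)]
\item The steps that touch it are each performed once, and at each of its vertices they occur in the order of a schedule. If it has a gadget, one further swap joins $L$ and $R$ in a row without crossings, and at both of its vertices this swap falls between the two steps. No other swap touches the window.
\item Each of its tracks and probes is traversed by a single courier or scout, moving forwards. During the whole sorting, this token crosses only once the infinite line through the center of the window perpendicular to its direction.
\item The scouts that traverse it started in the same band.
\item The couriers that traverse it are not errant for its period.
\end{enumerate}
A courier or scout need not be on its own lane.

\begin{lm}\label{lm:clean}
We have $U\le D(\pi)/2\le U+O(Z/K)$. All but $O(\eps Z)$ windows are clean.
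\end{lm}

\begin{proof}
Give each token a \emph{budget}. For a local token it is the displacement. For a courier or scout it is the number of non-connector steps of its lane. For the short token of a connector it is zero. Each non-connector step and each gadget contributes $2$ to the budgets, so they sum to $2U$. No budget exceeds the displacement of its token, and the total difference is $O(Z/K)$. This proves the first claim, which does not depend on the sorting.

The \emph{excess} of a token is the distance it travels minus its budget. The excesses are nonnegative integers with sum at most $2\eps Z$. Call a swap \emph{faulty} if it moves a connector token, or moves a local token of positive excess, or moves a courier or scout with a sideways or backward component. Local budgets are bounded, so there are $O(\eps Z)$ faulty swaps.

A short local token of zero excess can depart from its intended route in only two ways. It may pass through the fourth corner of its square, in which case the fixed token there has positive excess. Or it may jump diagonally. That swap is faulty, because no other local token has this square inside the rectangle spanned by its start and destination. So all but $O(\eps Z)$ short local tokens follow their routes exactly. Call the swaps of these tokens \emph{regular}.

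If the runner of a lane $R$ has zero excess, call the swap in which it changes column a \emph{meeting}. A meeting is not regular, since in a regular swap on $P_j$ or $Q_j$ the token that moves left is short. There are therefore at least $U-O(\eps Z)$ distinct regular swaps and meetings. By the bound on the cost, only $O(\eps Z)$ swaps are of another kind or are longer than one.

Discard the windows touched by these swaps or by faulty swaps. Discard also the windows touched by a step that has no regular swap, and those whose gadget has no meeting. This removes $O(\eps Z)$ windows. Consider a remaining window.

At any vertex, the first swap removes the original token and the last swap delivers the final token. A short token that turns at a crossing arrives there before it leaves. These facts force the regular swaps at each vertex into the order of a schedule. Both vertices of the meeting lie on lanes, since otherwise a fixed token of the window would have moved. The meeting is not in a row with crossings. Indeed, by \eqref{eq:double} the step between $(0,y)$ and $(1,y)$ is the last swap at one of these vertices and the first at the other. This proves~(i).

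By (i), each track or probe carries one token straight across the window. The swaps involved are not faulty, and no local token of zero excess goes that far. So this token is a courier or scout moving forwards. If it crosses a line more than once, its forward crossings number at most twice its backward crossings. Its backward crossings of all center lines together number at most its excess. Hence (ii) fails in $O(\eps Z)$ further windows, which we discard.

A scout now traverses at most $3K$ remaining windows. It can leave its band only if its excess is at least $K$, or if it starts within $K$ rows of the top or bottom of the band. There are $O(\eps Z/K+Z/K^2)$ such scouts. So (iii) fails in $O(\eps Z)$ windows.

Let $S=K^2\tau$ be the number of strips in a period. A courier traverses at most $S$ remaining windows in each period. Passing backwards across a period adds at least $S$ to its excess and makes it errant for at most two periods. So (iv) fails in $O(\eps Z)$ windows.
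\end{proof}

For a courier $x$ and a period $t$, let $I_x(t)$ be the shortest time interval containing all swaps of $x$ that have both vertices in that period. The next lemma is the source of global consistency.

\begin{lm}\label{lm:period}
Some period $t$ has $O(\eps KS)$ unclean windows and the following property. If $x$ and $y$ are couriers of opposite directions, neither of them errant for $t$, then $I_x(t)\cap I_y(t)=\emptyset$.
\end{lm}

\begin{proof}
Number the periods upwards, and let $x$ go up and $y$ go down. Suppose this pair violates the property in periods $t$ and $t'\ge t+2$. Since neither courier is errant for $t$, the interval $I_x(t)$ lies entirely before $I_x(t')$, and $I_y(t')$ lies entirely before $I_y(t)$. A common point of $I_x(t)$ and $I_y(t)$ is then both earlier and later than a common point of $I_x(t')$ and $I_y(t')$, which is absurd.

So each pair spoils at most two periods. In all, at most $2(cK)^2<K^3/2$ periods are spoiled. At most half of the periods have more than twice the average number of unclean windows. Lemma~\ref{lm:clean} now gives the claim.
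\end{proof}

From now on we work in this period. List the couriers that are not errant for it and have nonempty intervals, in order of the left endpoints of their intervals. Their directions spell a word $W$ over $\{\mathsf u,\mathsf d\}$ of length at most $cK$. Number the maximal runs of equal letters in $W$, and let $\run(x)$ be the run containing $x$. For listed couriers and swaps in the period,
\begin{equation}\label{eq:run}
\text{if a swap of $x$ precedes a swap of $x'$, then }\run(x)\le\run(x').
\end{equation}
Indeed, by Lemma~\ref{lm:period} every interval of one run ends before any interval of the next run begins.

A \emph{reading} is a clean site together with one of its variables. There are at least $(1-O(\eps))KS$ readings. The scout that traverses the probe of the variable's table in that site is said to \emph{make} the reading. By (ii), the $c$ couriers on the variable's tracks are distinct. By the comparators and \eqref{eq:run}, their runs weakly increase along the codeword, with the two bit tracks in one order or the other. So, as a subsequence of $W$, these couriers spell one of the two codewords of the variable. This defines the \emph{value} of the reading.

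\begin{lm}\label{lm:gadget}
In a clean site with a gadget, the values of the readings satisfy the clause.
\end{lm}

\begin{proof}
The meeting takes place in a row $y$ without crossings, with $9\le y\le9q+12$. So $9j<y<9j+12$ for some $j$. By (i) and \eqref{eq:prio}, the following events occur in this order: the steps of $A_j$ at its crossing with $P_j$; the steps of $P_j$ at column $1$; the step of $R$ into row $y$; the meeting; the step of $L$ out of row $y$; the steps of $Q_j$ at column $0$; and the steps of $B_j$ at its crossing with $Q_j$. By \eqref{eq:run}, the courier on $A_j$ precedes the courier on $B_j$ in $W$. So the $j$th literal is true.
\end{proof}

We must still show that readings of the same variable usually agree. Call a reading \emph{tight} if its $c$ letters are consecutive in $W$.

\begin{lm}\label{lm:tight}
All but $O(\eps KS)$ readings are tight.
\end{lm}

\begin{proof}
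A probe has priority over the first track of each variable it reads, and it yields to the last track. Codewords begin with $\mathsf u$ and end with $\mathsf d$. Suppose that the scout of one reading finishes its steps inside the site before the scout of another reading begins its own. By \eqref{eq:run}, all letters of the first reading then precede all letters of the second. Call a set of readings a \emph{chain} if it is totally ordered in this way. We cover the readings by few chains.

In each margin, choose a column of windows that has $O(\eps S)$ unclean ones. Take a strip in which both chosen windows are clean, and take $j<q$. In the chosen window of the margin where probe $j$ ends, let $x$ be the scout on probe $j$ and $x'$ the scout on probe $j+1$. Draw an arc from $x$ to $x'$. Because of the relay, a swap of $x$ in this window precedes a swap of $x'$ there.

By (ii), a scout traverses at most one clean window in each column, and it traverses them in its forward order. So each scout has at most one incoming arc and at most one outgoing arc. Its readings come after the traversal that gives the incoming arc and before the traversal that gives the outgoing arc. Time thus increases along the arcs. They form disjoint directed paths, and the readings made along one path form a chain.

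By (iii), only the $qS$ scouts that start in the period are involved. There are at least $(q-1)(1-O(\eps))S$ arcs. Hence there are at most $(1+O(\eps))S$ paths, counting isolated scouts.

A chain of $v$ readings leaves at most $c(K-v)$ letters of $W$ unused. Each reading of the chain that is not tight encloses an unused letter, and different readings enclose different letters. Summing over the chains, the number of readings that are not tight is at most
\[
c\bigl(K(1+O(\eps))S-(1-O(\eps))KS\bigr)=O(\eps KS).\qedhere
\]
\end{proof}

\begin{lm}\label{lm:no}
Some assignment violates at most $(\alpha/2+O(\eps))k\tau$ clauses.
\end{lm}

\begin{proof}
The word $W$ contains at most $K$ occurrences of codewords, and each tight reading occupies one of them. Let $n_o$ be the number of tight readings at the occurrence $o$. If $n_o>0$, \emph{name} $o$ after a variable that is read there most often. Let $m_o$ be the number of readings of that variable at $o$, with $m_o=0$ if $n_o=0$.

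Group the tight readings by scout and table. There are at most $q^2S$ groups. Within a group, the occurrences strictly increase with time. So do the numbers of the variables, by (ii) and (iii). Two readings at the same occurrence have the same symbol of $\xi$. By (F5), two groups therefore share at most $\gamma K$ occurrences at which they read different variables. Counting such ordered pairs of readings gives
\[
\sum_o(n_o-m_o)^2\le\sum_on_o(n_o-m_o)\le q^4S^2\gamma K .
\]
By the Cauchy--Schwarz inequality, $\sum_o(n_o-m_o)\le q^2\sqrt\gamma\,KS=\alpha KS/(4q)$.

By Lemma~\ref{lm:tight}, at least $(1-\zeta)KS$ readings are thus tight and lie at an occurrence named after their own variable, where $\zeta=\alpha/(4q)+O(\eps)$. A variable has at most $S$ readings, so at least $(1-\zeta)K$ variables are names. There are at most $K$ occurrences, so at most $\zeta K$ variables name more than one.

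If a variable names exactly one occurrence, give it the value spelled there. Set the other variables arbitrarily. Of the $KS$ pairs consisting of a strip and a variable, all but $2\zeta KS$ are now readings with the assigned value. By Lemma~\ref{lm:gadget}, a violated clause gives an exceptional pair in each of the $K^2$ strips of its band. Different clauses give different pairs. So at most $2\zeta KS/K^2=2\zeta qk\tau$ clauses are violated.
\end{proof}

Together, the two cases give the main result.

\begin{thm}\label{thm:hard}
There is a constant $\eps_0>0$ such that, for every fixed $\eta\in(0,\eps_0)$, it is NP-hard to distinguish between the cases
\[
\ts(\pi)\le(1+\eta)\,\tfrac12D(\pi)\qquad\text{and}\qquad\delta(\pi)\ge(1+\eps_0)\,\tfrac12D(\pi)
\]
for a permutation $\pi$ of the $N\times N$ grid with the Manhattan metric. In particular, unless $\mathrm P=\mathrm{NP}$, neither $\delta$ nor $\ts$ has a polynomial-time approximation scheme on square grids.
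\end{thm}

\begin{proof}
Fix $\eps$ so small that the bound in Lemma~\ref{lm:no} is below $\alpha k\tau$. If every assignment violates at least $\alpha k\tau$ clauses, then $\delta(\pi)>U+\eps Z$. If the formula is satisfiable, then $\ts(\pi)\le U+O(Z/K)$ by Lemma~\ref{lm:yes}. In both cases $U=\Theta(Z)$ and $U\le D(\pi)/2\le U+O(Z/K)$. Apply Lemma~\ref{lm:sweep} with $k$ large. The last statement follows from $\delta\le\ts$.
\end{proof}

The theorem extends to every cost function that equals one on grid edges and is at least $\varphi$ elsewhere, since the resulting distance lies between $\delta$ and $\ts$. The squared Euclidean distance is an example.

\section{Permutations with Large Displacement}\label{sec:lp}

The permutations of Section~\ref{sec:hard} have bounded average displacement, and their difficulty lies in the timing of the swaps. We now show that timing never costs more than $O(N^{14/5})$.

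A \emph{routing} of $\pi$ gives nonnegative weights to walks in the grid, so that for each $v$ the walks from $v$ to $\pi(v)$ have total weight one. Let $F(a,b)$ be the total weight that traverses the edge $ab$ from $a$ to $b$. Define
\[
\lambda(\pi)=\min_{\text{routings}}\ \sum_{\text{edges }ab}\max\{F(a,b),F(b,a)\}.
\]
In terms of flows, this is a linear program of polynomial size. Expanding each swap of a sorting along a shortest path gives a routing whose value is the cost of the sorting. Hence $D/2\le\lambda\le\delta$. The first inequality is an equality exactly when some routing along shortest paths is balanced on every edge.

By the minimax theorem,
\[
\lambda(\pi)=\max_\psi\sum_v\operatorname{dist}_\psi(v,\pi(v)),
\]
where $\psi$ ranges over nonnegative directed edge lengths with $\psi(a,b)+\psi(b,a)=1$. Splitting the cost of a swap between its two directions in this way goes back to the $h$-transpositions of~\cite{FM}.

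Assume that $N$ is large, and put
\[
g=\lfloor N^{1/5}\rfloor,\qquad r=\lfloor N/g\rfloor,\qquad s=\lfloor r/g\rfloor .
\]
For an integer $0\le\theta<r$, let $\phi_\theta$ apply the map $x\mapsto\min\{g-1,\lfloor(x+\theta)/r\rfloor\}$ to both coordinates. The fibers of $\phi_0$ are called \emph{districts}. They have diameter $O(r)$, and they are the vertices of a $g\times g$ \emph{coarse grid}. The \emph{depot} of a district is the square $\{1,\dots,s\}^2$, in coordinates measured from the lower left corner of the district.

\begin{lm}\label{lm:belt}
Choose $m$ vertices in each of the depots of two adjacent districts. The two sets of tokens can be exchanged, with all other tokens returned to their places, by $m(r+O(s))+O(r^2)$ swaps of length one.
\end{lm}

\begin{proof}
The straight path between the two lower left corners has $r$ edges and avoids the depots. Swapping along its odd edges and then along its even edges costs $r$, and permutes its vertices in a single cycle. Repeat this operation. The path then acts as a conveyor with $r+1$ seats. In each revolution, at cost $r(r+1)$, every seat visits both ends and returns to its place.

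Divide the chosen vertices evenly among the seats. Suppose a seat is given $a_1,\dots,a_t$ in one depot and $b_1,\dots,b_t$ in the other. At its alternating visits to the two ends, swap its token with the tokens at $a_1,b_1,\dots,a_t,b_t,a_1$ in turn. This exchanges the two sets and gives the seat its own token back. Each of these swaps takes $O(s)$ swaps of length one, and $\lceil m/(r+1)\rceil+1$ revolutions suffice.
\end{proof}

\begin{thm}\label{thm:lp}
For every permutation $\pi$ of the $N\times N$ grid,
\[
\lambda(\pi)\le\delta(\pi)\le\ts(\pi)\le\lambda(\pi)+O(N^{14/5}).
\]
A sorting by swaps of length one that meets the upper bound can be found in polynomial time.
\end{thm}

\begin{proof}
The two ends of a grid edge have different images under $\phi_\theta$ for at most one value of $\theta$. So for some $\theta$, the image of an optimal routing has value at most $\lambda(\pi)/r$ in the coarse grid. Add at most two coarse edges at each end of each walk, so that it joins the correct districts. The value is then at most $\lambda(\pi)/r+4n$.

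Merge the flows that leave each district, and decompose them into paths, discarding cycles. We obtain $O(g^4)$ simple coarse paths $P$, possibly of length zero, with weights $x_P$. The total weight from one district to another is the number of tokens that must make this trip.

Put $T=\lceil8n/s^2\rceil=\Theta(g^4)$ and $b_P=\lfloor(1-1/g)x_P/T\rfloor$. Assign to each path $P$ its own $T$ batches of $b_P$ tokens with the appropriate start and destination districts. Call these tokens \emph{active}. At most $n/g+O(g^8)=O(n/g)$ tokens are inactive. A depot occupies at most a fraction $1/g$ of its district. So we can begin by moving all active tokens out of the depots, keeping them in their districts.

Now perform $T+g^2$ rounds, each with three phases.
\begin{enumerate}
\item In each of the first $T$ rounds, move one new batch of every path into the depot of its first district, in exchange for inactive tokens.
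\item Move every batch that is under way to the next depot on its path. On each coarse edge, pad the direction that has fewer tokens with inactive tokens, and apply Lemma~\ref{lm:belt}.
\item Move every batch that has arrived out of its depot, in exchange for inactive tokens of the same district.
\end{enumerate}
There are always enough inactive tokens. A depot holds at most two batches of each path, hence at most $2n/T\le s^2/4$ active tokens, and no operation needs more than $n/T$ inactive ones there. In a district $B$, at most $(1-t/T)(1-1/g)|B|$ active tokens are still waiting after round $t\le T$, and at most $(t/T)(1-1/g)|B|$ have arrived. After round $T$ none are waiting. So the waiting and the arrived tokens always fit outside the depot.

In one round, a coarse edge carries at most $1/T$ of its flow in each direction. The second phases therefore cost at most
\[
(T+g^2)\Bigl(\frac{\lambda(\pi)/r+4n}{T}\,(r+O(s))+O(g^2r^2)\Bigr)\le\lambda(\pi)+O(N^3/g+g^4N^2),
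\]
where we used $\lambda(\pi)=O(N^3)$. The other moves cost $O(nr)$ in total. At the end, every active token is in its destination district. The remaining displacement is thus $O(nr+Nn/g)=O(N^3/g)$, and we finish by \eqref{eq:basic}. Every error term is $O(N^{14/5})$.
\end{proof}

Since $\lambda\ge D/2$, the approximation ratio is $1+O(N^{14/5}/D(\pi))$. We close with two consequences.

\begin{cor}
On the $N\times N$ grid, the maxima of $\delta$ and of $\ts$ are both $N^3/2+O(N^{14/5})$.
\end{cor}

\begin{proof}
The half-turn has $D/2=N^3/2+O(N^2)$. For an arbitrary permutation, route every token to a central vertex and out again along a fixed shortest-path tree. This routing is balanced. Its value is the sum of the distances to the central vertex, which is $N^3/2+O(N^2)$.
\end{proof}

\begin{cor}
Given any number of rankings $\pi_1,\dots,\pi_m$ on the $N\times N$ grid, a randomized polynomial-time algorithm finds a ranking $\sigma$ for which the expectation of $\frac1m\sum_jd(\pi_j,\sigma)$ is within $O(N^{14/5})$ of the minimum.
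\end{cor}

\begin{proof}
Consider a doubly stochastic matrix $(y_{iv})$ together with $m$ systems of weighted walks, the $j$th of which sends weight $y_{iv}$ from $\pi_j^{-1}(i)$ to $v$. Minimize the average of their values by linear programming. The optimum is at most the desired minimum.

Send each element $i$ independently to a district $B$ with probability $\sum_{v\in B}y_{iv}$. Move the overflow to districts with room, and fill each district arbitrarily to define $\sigma^{-1}$. The expected overflow is at most $\sum_B\sqrt{|B|}\le gN$.

Fix $j$. Before the overflow is moved, each of the $g^4$ district-to-district counts has variance at most its mean. So the final counts differ from the fractional totals by $O(g^2N)$ in expected $\ell_1$ norm. Reuse the $j$th system of walks where the totals agree, adding $O(r)$ steps to each walk. Route the rest along shortest paths. The expected value increases by $O(nr+g^2N^2)=O(N^{14/5})$. Now apply Theorem~\ref{thm:lp}.
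\end{proof}

\section{Conclusion}\label{sec:con}

With one attribute, the similarity distance has a closed formula. With two attributes on the square grid, it has no approximation scheme unless $\mathrm P=\mathrm{NP}$, and neither does token swapping. The obstruction is the order of the swaps. When the average displacement grows faster than $N^{4/5}$, this order affects only lower-order terms, and both distances are governed by the balance of traffic on the edges.

Three questions remain. We do not know the best approximation ratio on the grid. We do not know how far the exponent $4/5$ can be lowered. Finally, our crossings rely on a token being able to turn a corner without a detour, so the proof does not apply to the Euclidean metric itself.

\end{document}
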